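# Multifidelity Monte Carlo estimation beyond the Monte Carlo rate without regularity of the low-fidelity models

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a hierarchy of models whose biases and increment variances decay with rates $\alpha$ and $\beta$ and whose costs grow with rate $\gamma<\beta$. Peherstorfer, Gunzburger, and Willcox showed that multifidelity Monte Carlo estimation reaches mean-squared error $\epsilon$ with costs $O(\epsilon^{-1})$ if the correlations are known and suitably ordered and rounding is ignored. We give a modified estimator that uses integer sample sizes and needs neither the correlations nor $\alpha$ and $\beta$. The input distribution is assumed known, and costs count model evaluations. If $2\alpha>\gamma$, the costs are $o(\epsilon^{-1})$ for each fixed hierarchy. If the limit of the hierarchy has squared $L^2$ approximation error $O(n^{-\theta})$ in given spaces of dimension $n$, the costs are
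$$O\Big(\epsilon^{-\gamma/(2\alpha)}+\epsilon^{-1+(1-\gamma/\beta)\theta/(1+\theta)}\ln(1/\epsilon)\Big).$$
The rate $\theta$ need not be known, and the models that are evaluated need no regularity. For polynomial spaces on a cube, both exponents are optimal among all randomized methods, and the logarithm cannot be removed uniformly over an interval of unknown $\theta$.

**Keywords** multifidelity · multilevel · Monte Carlo · control variates · weighted least squares · lower bounds

## 1 Introduction

A basic task in uncertainty quantification is to compute the expected output of a model with random inputs. The model can usually be evaluated only through discretizations, which become more expensive as they become more accurate. Averaging the outputs of one fine discretization is then costly.

Multilevel Monte Carlo [10,7,4] and multifidelity Monte Carlo (MFMC) [18] move most of the sampling to cheap models. MFMC evaluates the models on nested sets of samples and uses the cheap ones as control variates. Its coefficients and sample sizes are computed from the correlations between the models.

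Peherstorfer, Gunzburger, and Willcox [17, Theorem 1] proved that MFMC attains a mean-squared error (MSE) of $\epsilon$ with costs $O(\epsilon^{-1})$ when the variance rate $\beta$ exceeds the cost rate $\gamma$. They use exact correlations, impose ordering conditions on them, and ignore the rounding of sample sizes. Later work treats rounding [8,13] and correlations estimated from pilot samples [21]. Multilevel best linear unbiased estimators satisfy the same cost bound, and do so for more rates if the models have a pathwise error expansion [20].

Costs below $\epsilon^{-1}$ have been obtained under additional assumptions. Multilevel quasi-Monte Carlo [12], multilevel collocation [22], multilevel least squares [9], and multifidelity quasi-Monte Carlo [1] require bounds on differences of models in norms that measure smoothness in the input. The work [16] trains a surrogate of one fixed high-fidelity model and uses known rates to divide the budget. These results do not cover an infinite hierarchy whose errors are controlled only in mean and variance, as in [17]. This distinction matters when adaptive meshes or solver tolerances make the discretized models discontinuous although the exact model is smooth.

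We consider the hierarchies of [17] with $\beta>\gamma$ and a known input distribution. As in [17], costs count model evaluations. Our contribution is an estimator that knows only the growth of the costs and has two properties, provided the bias rate satisfies $2\alpha>\gamma$. First, its costs are $o(\epsilon^{-1})$ with no regularity assumption. Second, any algebraic approximation rate of the exact model alone lowers the exponent of the costs below one. For polynomial approximation on a cube, we prove matching lower bounds. In that setting we also show that, when the rates are unknown and the bias does not dominate, methods with preassigned evaluation points lose a power of the budget. This includes the usual Monte Carlo and quasi-Monte Carlo schemes with pilot samples.

Several ingredients are known. Subtracting an approximation of the integrand goes back to Bakhvalov [2], as do lower bounds by bump functions; see [11,14] for general approximation spaces. An MSE of $o(1/n)$ with $n$ evaluations of a single square-integrable function is known from scrambled nets [15]. The trade-off between the precision and the costs of function values is a theme of [19]. We use the sampling theorem of Dolbeault and Cohen [6], and our coefficients come from the one-dimensional case of volume sampling [5]. If all rates are known, our exponent can also be reached by combining a stable randomized cubature on a well-chosen level with multilevel corrections. To our knowledge, the optimality of this exponent and its attainment without knowledge of rates or correlations are new.

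Section 2 gives the setup and defines the estimator. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

## 2 Problem setup

Section 2.1 states the assumptions. Sections 2.2 and 2.3 describe the two building blocks, which Section 2.4 combines.

### 2.1 Preliminaries

Let $Z$ be a random variable with known distribution on $\mathcal D\subset\mathbb R^d$. For $f:\mathcal D\to\mathbb R$, write $\|f\|^2=\mathbb E[f(Z)^2]$ and $\sigma(f)^2=\operatorname{Var}[f(Z)]$. The space $L^2$ and the distance $\operatorname{dist}$ refer to $\|\cdot\|$. We estimate $\mathbb E[Q(Z)]$ from evaluations of models $Q_1,Q_2,\ldots\in L^2$. One evaluation of $Q_\ell$ costs $w_\ell$. Set $Q_0=0$ and fix $s>1$. All rates and constants below are positive.

**Assumption 1** $|\mathbb E[Q(Z)-Q_\ell(Z)]|\le\kappa_1s^{-\alpha\ell}$ for $\ell\in\mathbb N$.

**Assumption 2** $w_\ell\le\kappa_3s^{\gamma\ell}$ for $\ell\in\mathbb N$.

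**Assumption 3** $\sigma(Q_\ell-Q_{\ell-1})^2\le\kappa_2s^{-\beta\ell}$ for $\ell\in\mathbb N$, with $\beta>\gamma$.

These are Assumptions 1, 2, 4, and 5 of [17]. We do not need its lower bound on the variances or its two ordering conditions. Put
$$g=s^\gamma,\qquad a=2\alpha/\gamma,\qquad b=\beta/\gamma>1 .$$
In Sections 2 and 3, the notation $\lesssim$ hides constants that depend only on $s$ and on the rates and constants in the assumptions used.

By Assumption 3, the centered models form a Cauchy sequence in $L^2$, and by Assumption 1 the means converge. Hence $Q_\ell$ converges in $L^2$ to a function with mean $\mathbb E[Q(Z)]$. From now on, $Q$ denotes this limit, which leaves the estimated quantity unchanged. Summing the increments gives
$$\sigma(Q-Q_\ell)^2\lesssim g^{-b\ell},\qquad \ell\ge0. \tag{1}$$

Choose linear spaces $V_1\subset V_2\subset\cdots\subset L^2$ with $\dim V_n\le n$, where $V_1$ consists of the constants. Define
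$$\eta_n=\operatorname{dist}(Q,V_n).$$
Then $\eta_n\le\sigma(Q)\lesssim1$. Since $L^2$ is separable, the spaces can always be chosen with dense union, and then $\eta_n\to0$ for every $Q$. The next assumption is used only where it is stated. It concerns the limit $Q$ and none of the $Q_\ell$.

**Assumption 4** $\eta_n^2\le\kappa_4n^{-\theta}$ for $n\in\mathbb N$.

For example, let $Z$ be uniform on $(0,1)^d$, and let $V_n$ be the polynomials of degree less than $\lfloor n^{1/d}\rfloor$ in each variable. For $\tau>0$ and $f$ in the Sobolev space $H^\tau$, it holds [3] that
$$\operatorname{dist}(f,V_n)\le C_{\tau,d}\,n^{-\tau/d}\|f\|_{H^\tau}. \tag{2}$$
Thus $Q\in H^\tau$ gives $\theta=2\tau/d$.

The MSE of an estimator is $e(\widehat Q)=\mathbb E[(\widehat Q-\mathbb E[Q(Z)])^2]$. Its costs $c(\widehat Q)$ are the sum of the costs of its model evaluations. Other arithmetic is not counted; Proposition 1 gives a variant in which it is linear in the budget.

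### 2.2 Multifidelity Monte Carlo estimation with sampled coefficients

Let $f\in L^2$ be a target and $h_1,\dots,h_K\in L^2$ control variates. Start with a random list $P_K$ of $2^K$ points. For $k=K,\dots,1$, split $P_k$ into consecutive pairs, and form $P_{k-1}$ by keeping one point of each pair according to independent fair coins. Let $A_kh$ be the average of $h$ over $P_k$, and set $D_k=A_k-A_{k-1}$. The MFMC estimator has the form
$$Y=A_0f+\sum_{k=1}^K\lambda_kD_kh_k. \tag{3}$$
If $P_K$ consists of independent copies of $Z$ and the $\lambda_k$ are the optimal deterministic coefficients, its variance is [18]
$$2^{-K}\sigma(f)^2+\sum_{k=1}^K2^{-k}\min_{t\in\mathbb R}\sigma(f-th_k)^2. \tag{4}$$

The optimal coefficients depend on unknown correlations, so we sample the coefficients instead. Let $(z_i,z_i')$ be the pairs of $P_k$, and define vectors $x,y$ by
$$x_i=f(z_i)-f(z_i'),\qquad y_i=h_k(z_i)-h_k(z_i').$$
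If $y=0$, set $\lambda_k=0$. Otherwise, before tossing the coins of step $k$, draw an index $I$ and set
$$\lambda_k=\frac{x_I}{y_I},\qquad\text{where}\quad \mathbb P(I=i\mid P_k)=\frac{y_i^2}{|y|^2}. \tag{5}$$
Here $|\cdot|$ is the Euclidean norm. Only one entry of $x$ is needed. Thus (3) with (5) uses at most $2K+1$ evaluations of $f$ and $2^k$ evaluations of $h_k$.

### 2.3 Weighted least-squares approximation

We use the following result of Dolbeault and Cohen [6]. There are universal constants $C_0,C_1$ with this property. For each subspace $V\subset L^2$ of dimension $n$, there is a randomized weighted least-squares procedure that evaluates a function $f$ at no more than $C_0n$ points and returns $S_Vf\in V$ with
$$\mathbb E\|f-S_Vf\|^2\le C_1\operatorname{dist}(f,V)^2\qquad\text{for every }f\in L^2. \tag{6}$$

### 2.4 The estimator

Let $p\ge16$ be the budget parameter and $K=\lfloor\log_2p\rfloor$. For $t>0$, let $\operatorname{lev}(t)$ be the smallest $\ell\in\mathbb N$ with $g^\ell\ge t$, so that
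$$t\le g^{\operatorname{lev}(t)}\le g\max\{1,t\}. \tag{7}$$
Fix $k_0\in\{1,\dots,K\}$, with default value $k_0=K$. For $k=1,\dots,K$, define
$$\pi_k=\frac1K+\frac1{(1+|k-k_0|)^2},\qquad \ell_k=\operatorname{lev}(p\pi_k2^{-k}).$$
Set also $M=\operatorname{lev}(p/K)$ and $L=\operatorname{lev}(p)$. Each of the following steps uses fresh randomness.

1. For $k=1,\dots,K$, compute $F_k=S_{V_{2^k}}Q_{\ell_k}$.
2. Compute the surrogate $F=S_WQ_M$, where $W=\operatorname{span}\{1,F_1,\dots,F_K\}$. Let $\overline F$ be the integral of $F$ with respect to the distribution of $Z$.
3. Compute $Y$ from (3) and (5) with $f=Q_M-F$ and $h_k=Q_{\ell_k}-F$, where $P_K$ consists of independent copies of $Z$.
4. Draw one more copy $Z'$ of $Z$ and return
$$\widehat Q_p=\overline F+Y+Q_L(Z')-Q_M(Z').$$

With $k_0=K$, the procedure uses $p$, $g$, the distribution of $Z$, and the spaces $V_n$. It does not use $\alpha$, $\beta$, $\theta$, any of the constants $\kappa_i$, or any correlation.

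## 3 Convergence beyond the Monte Carlo rate

We state the main result first, prove two lemmata in Section 3.1, and complete the proof in Section 3.2. Corollary 1 then expresses the result in terms of the tolerance $\epsilon$. The relevant exponent is
$$r=r(b,\theta)=\frac{b(1+\theta)}{b+\theta},\qquad\text{so that}\qquad \frac1r=1-\Big(1-\frac\gamma\beta\Big)\frac{\theta}{1+\theta}.$$
It satisfies $1<r<b$ and is strictly increasing in $b$ and in $\theta$.

**Theorem 1** *Let Assumptions 1–3 hold and let $p\ge16$. Then $\widehat Q_p$ is an unbiased estimator of $\mathbb E[Q_L(Z)]$, and $c(\widehat Q_p)\lesssim p$ in every run.*

*(i) With $k_0=K$, we have $e(\widehat Q_p)\lesssim p^{-a}+p^{-1}$. If $a>1$ and $\eta_n\to0$, then $e(\widehat Q_p)=o(p^{-1})$ as $p\to\infty$ with the hierarchy fixed.*

*(ii) With $k_0=K$, we have*
$$e(\widehat Q_p)\lesssim p^{-a}+\min_{1\le n\le p/2}\left\{\frac{\eta_n^2}{n}+n^{b-1}\Big(\frac{\ln p}{p}\Big)^{b}\right\}. \tag{8}$$
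*If Assumption 4 also holds, then, with a constant independent of $\theta$,*
$$e(\widehat Q_p)\lesssim p^{-a}+\Big(\frac{\ln p}{p}\Big)^{r}. \tag{9}$$

*(iii) If Assumption 4 holds and $k_0=\lceil Kb/(b+\theta)\rceil$, then $e(\widehat Q_p)\lesssim p^{-\min\{a,r\}}$.*

The term $p^{-a}$ has no counterpart in [17, Theorem 1], because rounding is ignored there. Its authors expected that rounding would force a condition on $\alpha$. Theorem 2 below shows that no method avoids this term.

### 3.1 Preliminary lemmata

The first lemma shows that sampling the coefficients at most doubles the variance (4). No moments above the second are needed.

**Lemma 1** *Suppose that $A_Kf$ is square integrable with mean $\mathbb E[f(Z)]$, and that $f$ and the $h_k$ have square-integrable values at the points of $P_K$. Then the estimator (3) with coefficients (5) is unbiased, and*
$$\operatorname{Var}[Y]\le\operatorname{Var}[A_Kf]+2\sum_{k=1}^K\min_{t\in\mathbb R}\mathbb E\big[(D_k(f-th_k))^2\big]. \tag{10}$$
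*If $P_K$ consists of independent copies of $Z$, then*
$$\operatorname{Var}[Y]\le2^{-K}\sigma(f)^2+2\sum_{k=1}^K2^{-k}\min_{t\in\mathbb R}\sigma(f-th_k)^2. \tag{11}$$

*Proof* Since $A_0=A_K-\sum_kD_k$, we have
$$Y=A_Kf-\sum_{k=1}^KR_k,\qquad R_k=D_k(f-\lambda_kh_k).$$
Fix $k$ and condition on everything drawn before the index $I$ of step $k$. This fixes $P_k$, and hence $x$ and $y$. With the independent uniform signs $\varepsilon_i$ given by the coins of step $k$,
$$R_k=2^{-k}\sum_i\varepsilon_i(x_i-\lambda_ky_i).$$
Given $I$ as well, $R_k$ has mean zero and second moment $4^{-k}|x-\lambda_ky|^2$.

Suppose $y\ne0$, and write $x=t_*y+u$ with $u$ orthogonal to $y$. Then $\lambda_k-t_*=u_I/y_I$. Averaging over $I$ gives
$$\mathbb E_I|x-\lambda_ky|^2=|u|^2+|y|^2\sum_{i:\,y_i\ne0}\frac{y_i^2}{|y|^2}\,\frac{u_i^2}{y_i^2}\le2|u|^2\le2|x-ty|^2$$
for every $t\in\mathbb R$. The inequality between the outer terms also holds if $y=0$. Taking expectations, we obtain for every deterministic $t$
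$$\mathbb E[R_k^2]\le2\cdot4^{-k}\,\mathbb E|x-ty|^2=2\,\mathbb E\big[(D_k(f-th_k))^2\big]<\infty .$$
Thus $A_Kf-\mathbb E[f(Z)],R_K,\dots,R_1$ is a square-integrable martingale difference sequence. This proves unbiasedness and (10).

The coins are independent of the points. So if $P_K$ consists of independent copies of $Z$, then so does each $P_k$. In that case
$$\mathbb E[(D_kh)^2]=4^{-k}\cdot2^{k-1}\cdot2\sigma(h)^2=2^{-k}\sigma(h)^2$$
for all $h\in L^2$, and (11) follows. ∎

The second lemma bounds the error of the surrogate in terms of any one of the candidates $F_j$.

**Lemma 2** *Under Assumptions 1–3, for every $j\in\{1,\dots,K\}$,*
$$\mathbb E\big[\sigma(Q_M-F)^2\big]\lesssim\eta_{2^j}^2+g^{-b\ell_j}+g^{-bM}.$$

*Proof* The space $W$ contains $F_j$ and the constants. Hence
$$\operatorname{dist}(Q_M,W)\le\sigma(Q_M-F_j)\le\sigma(Q_M-Q_{\ell_j})+\|Q_{\ell_j}-F_j\|.$$
Apply (6) to Step 2, conditionally on $F_1,\dots,F_K$, and then to Step 1. This gives
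$$\mathbb E\|Q_M-F\|^2\le2C_1\sigma(Q_M-Q_{\ell_j})^2+2C_1^2\operatorname{dist}(Q_{\ell_j},V_{2^j})^2 .$$
Since $V_{2^j}$ contains the constants, $\operatorname{dist}(Q_{\ell_j},V_{2^j})\le\eta_{2^j}+\sigma(Q-Q_{\ell_j})$. The claim follows from (1) and $\sigma(\cdot)\le\|\cdot\|$. ∎

### 3.2 Proof of main theorem

*Proof (of Theorem 1)* Counting evaluations in the four steps gives
$$c(\widehat Q_p)\le(C_0+1)\sum_{k=1}^K2^kw_{\ell_k}+(C_0+2)(K+1)w_M+w_L .$$
We have $\sum_k\pi_k\le4$ and $\sum_k2^k\le2p$. Thus (7) yields $\sum_k2^kg^{\ell_k}\le6gp$, $Kg^M\le gp$, and $g^L\le gp$. Assumption 2 now gives $c(\widehat Q_p)\lesssim p$.

Given $F$, Lemma 1 shows that $\overline F+Y$ has mean $\mathbb E[Q_M(Z)]$. Hence $\widehat Q_p$ has mean $\mathbb E[Q_L(Z)]$, and
$$e(\widehat Q_p)=\big(\mathbb E[Q(Z)-Q_L(Z)]\big)^2+\sigma(Q_L-Q_M)^2+\mathbb E\big[\operatorname{Var}[Y\mid F]\big].$$
Fix $j\in\{1,\dots,K\}$. In (11), take $t=1$ for $k\le j$ and $t=0$ for $k>j$. The surrogate cancels in $f-h_k$, so
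$$\operatorname{Var}[Y\mid F]\le2^{1-j}\sigma(Q_M-F)^2+2\sum_{k=1}^j2^{-k}\sigma(Q_M-Q_{\ell_k})^2 .$$
Assumption 1, the bound (1), and Lemma 2 give
$$e(\widehat Q_p)\lesssim g^{-aL}+g^{-bM}+2^{-j}\eta_{2^j}^2+\sum_{k=1}^j2^{-k}g^{-b\ell_k}.$$
With the lower bound in (7), this becomes
$$e(\widehat Q_p)\lesssim p^{-a}+\Big(\frac Kp\Big)^b+2^{-j}\eta_{2^j}^2+p^{-b}\sum_{k=1}^j2^{(b-1)k}\pi_k^{-b}. \tag{12}$$
The index $j$ occurs only in the analysis. We choose it separately for each claim.

(i) Let $j=K-i$ with $0\le i<K$. Since $\pi_k^{-1}\le(1+K-k)^2$ and $p/2<2^K\le p$, the bound (12) implies
$$p\,e(\widehat Q_p)\lesssim p^{1-a}+K^bp^{1-b}+2^{i+1}\eta_{2^{K-i}}^2+T_i,\qquad T_i=\sum_{m\ge i}2^{-(b-1)m}(1+m)^{2b}.$$
The series converges because $b>1$, so $i=0$ gives the first claim. If $a>1$ and $\eta_n\to0$, then $\limsup_{p\to\infty}p\,e(\widehat Q_p)\lesssim T_i$ for each fixed $i$. Letting $i\to\infty$ gives the second claim.

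(ii) Given $1\le n\le p/2$, let $j\ge1$ be minimal with $2^j\ge n$. Then $j\le K$ and $2^j\le2n$. Since $\pi_k\ge1/K$ and $b>1$, the second and the last term of (12) are $\lesssim n^{b-1}(K/p)^b$. The third term is at most $\eta_n^2/n$. This proves (8). For (9), take $n=\lceil(p/\ln p)^{b/(b+\theta)}\rceil$, which is at most $p/2$ for $p\ge16$. Both terms in the braces of (8) are then $\lesssim(\ln p/p)^r$.

(iii) Take $j=k_0$, so that $2^j$ is within a factor of two of $p^{b/(b+\theta)}$. Since $\pi_k^{-1}\le(1+j-k)^2$ for $k\le j$, the last term of (12) is at most $T_0\,2^{(b-1)j}p^{-b}\lesssim p^{-r}$. The third term is $\lesssim2^{-(1+\theta)j}\lesssim p^{-r}$. The second is $\lesssim p^{-r}$ because $r<b$. ∎

**Corollary 1** *Let Assumptions 1–3 hold and let $k_0=K$. For $0<\epsilon<\mathrm e^{-1}$, there are budgets $p=p(\epsilon)$ with $e(\widehat Q_p)\le\epsilon$ and the following costs.*

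*(i) If $2\alpha\ge\gamma$, then $c(\widehat Q_p)\lesssim\epsilon^{-1}$. If $2\alpha>\gamma$ and the union of the $V_n$ is dense in $L^2$, then $c(\widehat Q_p)=o(\epsilon^{-1})$ as $\epsilon\to0$.*

*(ii) If Assumption 4 holds, then*
$$c(\widehat Q_p)\lesssim\epsilon^{-\gamma/(2\alpha)}+\epsilon^{-1+(1-\gamma/\beta)\theta/(1+\theta)}\ln(1/\epsilon).$$

*Proof* For (i), apply Theorem 1(i) with $p=C/\epsilon$ and $C$ large. If $p\,e(\widehat Q_p)\to0$, then every fixed $C>0$ suffices once $\epsilon$ is small. For (ii), insert $p=C(\epsilon^{-1/a}+\epsilon^{-1/r}\ln(1/\epsilon))$ with $C$ large into (9). ∎

For instance, $\alpha=\gamma$, $\beta=2\gamma$, and $\theta=1$ give costs $\lesssim\epsilon^{-3/4}\ln(1/\epsilon)$. The budget $p(\epsilon)$ depends on the hierarchy, so the corollary is a complexity bound and does not provide a stopping rule.

Fitting and evaluating $F$ can require substantial arithmetic. The next result shows that, for piecewise constant spaces, the gain persists when this work is counted.

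**Proposition 1** *Let $Z$ be uniform on $(0,1)^d$. Partition the cube into $2^k$ boxes by $k$ rounds of bisection, cycling through the coordinates. Let $V_n$ be the piecewise constants on the partition with $k=\lfloor\log_2n\rfloor$. Omit Steps 1 and 2 and set $F=0$. In Step 3, let $P_K$ consist of independent uniform points, one from each of the $2^K$ boxes, listed in the order of the bisection tree. Then Theorem 1 holds for this estimator. For fixed $d$, it uses $O(p)$ arithmetic operations and random numbers besides the model evaluations.*

*Proof* By induction, $P_k$ consists of independent uniform points, one from each of the $2^k$ boxes. Therefore $A_kh$ is unbiased, with variance $2^{-k}\operatorname{dist}(h,V_{2^k})^2$. Since $A_kh$ and $D_kh$ are uncorrelated,
$$\mathbb E[(D_kh)^2]\le\operatorname{Var}[A_{k-1}h]=2^{1-k}\operatorname{dist}(h,V_{2^{k-1}})^2 .$$
Use (10) with $t=1$ for $k\le j$ and $t=0$ for $k>j$ to obtain
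$$\operatorname{Var}[Y]\lesssim2^{-j}\operatorname{dist}(Q_M,V_{2^j})^2+\sum_{k=1}^j2^{-k}\sigma(Q_M-Q_{\ell_k})^2 .$$
With $\operatorname{dist}(Q_M,V_{2^j})\le\eta_{2^j}+\sigma(Q-Q_M)$, this gives (12), and the rest of the proof is unchanged. Generating $P_K$ takes $O(2^K)$ operations, and halving step $k$ takes $O(2^k)$. ∎

For these spaces, a limit $Q$ that is Hölder continuous with exponent $\tau\in(0,1]$ satisfies Assumption 4 with $\theta=2\tau/d$.

## 4 Optimality of the bounds

Section 4.1 states the lower bounds. Section 4.2 constructs hierarchies that are hard to detect, and Section 4.3 uses them in the proof.

### 4.1 Problem setup

Let $Z$ be uniform on $(0,1)^d$, let $w_\ell=g^\ell$, and let $V_n$ be the polynomial spaces in (2). For $a>0$, $b>1$, and $\theta>0$, let $\mathcal H(a,b,\theta)$ be the set of hierarchies that satisfy Assumptions 1–4 with all $\kappa_i=1$.

A *method* is a family of randomized algorithms, indexed by $p$, whose costs are at most $Cp$ in every run, for a constant $C\ge1$. Each level and each evaluation point may depend on the outputs seen so far, and the result may be any measurable function of the observations and the internal randomness. Let $\mathcal E_p(a,b,\theta)$ be the supremum of its MSE over $\mathcal H(a,b,\theta)$.

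A method has *preassigned points* if it draws sets $X_k\subset\mathcal D$ with at most $Cpg^{-k}$ elements before any evaluation, and then evaluates $Q_k$ only at points of $X_k$. After enlarging $C$, this covers every method that evaluates the models on initial segments of a bounded number of random or quasi-random sequences drawn in advance. The lengths of the segments, the selection of models, and the coefficients may all depend on pilot outputs.

**Theorem 2** *Fix $a>0$. The following bounds hold for all large $p$, with positive constants independent of $p$.*

*(i) For $b>1$ and $\theta>0$, every method satisfies $\mathcal E_p(a,b,\theta)\gtrsim p^{-\min\{a,r(b,\theta)\}}$.*

*(ii) For $b>1$ and $0<\theta_1<\theta_2$, every method satisfies*
$$\sup_{\theta\in[\theta_1,\theta_2]}\Big(\frac p{\ln p}\Big)^{r(b,\theta)}\mathcal E_p(a,b,\theta)\gtrsim1 .$$

*(iii) For $1<b_1<b_2$ and $0<\theta_1<\theta_2$, every method with preassigned points satisfies*
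$$\mathcal E_p(a,b_2,\theta_1)+\mathcal E_p(a,b_1,\theta_2)\gtrsim p^{-r(b_1,\theta_1)}.$$

Part (i) matches Theorem 1(iii). If $a\ge r(b,\theta_2)$, part (ii) shows that (9) is sharp as a bound uniform in $\theta\in[\theta_1,\theta_2]$, including its logarithm. If $a>r(b_1,\theta_1)$, then (9) shows that the sum in part (iii) is smaller for $\widehat Q_p$ by a power of $p$. Choosing evaluation points from observed outputs, as in (5), is therefore necessary for (9).

### 4.2 A family of test hierarchies

Fix $\psi\in C_c^\infty((0,1)^d)$ with integral one, extended by zero to $\mathbb R^d$. Let $\xi$ be uniform on the cube and independent of the method. For $0<q\le1$, set
$$\psi_q(z)=q^{-1}\psi\big(q^{-1/d}\{z-\xi\}\big),$$
where $\{\cdot\}$ is the componentwise fractional part. The function $\psi_q$ is smooth, has mean one, and satisfies $\|\psi_q\|^2=\|\psi\|^2/q$. For fixed $z$, the probability that $\psi_q(z)\neq0$ is at most $q$.

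Given $b>1$, $\theta>0$, and $\ell\in\mathbb N$, define
$$v=g^{\ell(1+b/\theta)},\qquad q=g^{-b\ell/\theta},\qquad q_k=q\,g^{-b\max\{\ell-k,0\}},$$
and, with a constant $c_0>0$,
$$\mu=\big(c_0q^{1+\theta}\big)^{1/2}=\big(c_0v^{-r(b,\theta)}\big)^{1/2},\qquad G_k=\mu\,\psi_{q_k},\quad k\in\mathbb N .$$
The hierarchy $(G_k)$ is constant from level $\ell$ on, so its limit is $G_\ell$.

**Lemma 3** *There is a $c_0>0$, independent of $\ell$ and $\xi$ and uniform for $\theta$ in bounded sets, such that $(G_k)$ and $(-G_k)$ belong to $\mathcal H(a,b,\theta)$ for every $a$, and $\|G_k\|\le\frac12g^{-bk/2}$ for $k\le\ell$. Moreover, with $\omega=g^{-\min\{1,b-1\}}<1$,*
$$q_kg^{-k}\le\omega^{|k-\ell|}/v,\qquad k\in\mathbb N. \tag{13}$$

*Proof* Every $G_k$ has mean $\mu$, so Assumption 1 holds for every $a$. For $k\le\ell$, the identity $q^\theta=g^{-b\ell}$ gives $\|G_k\|^2=c_0\|\psi\|^2g^{-bk}$. If $\sqrt{c_0}\,\|\psi\|(1+g^{b/2})\le1$, the stated norm bound holds, and Assumption 3 follows from the triangle inequality.

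Fix an integer $m\ge\theta d/2$. By scaling, $\|\psi_q\|_{H^m}^2\le q^{-1-2m/d}\|\psi\|_{H^m}^2$. Together with (2) and $\operatorname{dist}(\psi_q,V_n)\le\|\psi_q\|$, this gives
$$\operatorname{dist}(\psi_q,V_n)^2\le C_2\,q^{-1}\min\{1,(nq)^{-2m/d}\}\le C_2\,q^{-1-\theta}n^{-\theta},$$
where $C_2$ depends only on $m$, $d$, and $\psi$. Thus $G_\ell$ satisfies Assumption 4 if $c_0C_2\le1$.

Finally, $qg^{-\ell}=1/v$. Hence $q_kg^{-k}$ equals $g^{-(k-\ell)}/v$ for $k\ge\ell$ and $g^{-(b-1)(\ell-k)}/v$ for $k<\ell$. This proves (13). ∎

### 4.3 Proof of the lower bounds

*Proof (of Theorem 2)* Run the method on the hierarchy in which every model is zero. Let $p_k$ be the expected costs spent on level $k$, so that $\sum_kp_k\le Cp$. Set
$$B_\ell=\sum_{k\ge1}p_k\,\omega^{|k-\ell|},\qquad C_\omega=\frac{1+\omega}{1-\omega}.$$
Then $B_\ell\le Cp$ and $\sum_\ell B_\ell\le C_\omega Cp$.

This run is independent of $\xi$. By the union bound and (13), the probability that it queries some level $k$ at a point where $G_k\ne0$ is at most $\sum_kp_kg^{-k}q_k\le B_\ell/v$. If it makes no such query, then the runs on $(G_k)$ and $(-G_k)$ with the same internal randomness return the same value. Their targets are $\mu$ and $-\mu$, so the average of the two squared errors is at least $\mu^2$. Averaging over $\xi$ shows that
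$$v\ge2B_\ell\quad\Longrightarrow\quad\mathcal E_p(a,b,\theta)\ge\tfrac12c_0\,v^{-r(b,\theta)}. \tag{14}$$

(i) Take the smallest $\ell$ with $v\ge2Cp$. Then $v\lesssim p$, and (14) gives $\mathcal E_p(a,b,\theta)\gtrsim p^{-r(b,\theta)}$.

Next take the smallest $\ell$ with $g^\ell>Cp$. Consider the two hierarchies with $Q_k=0$ for $k<\ell$ and $Q_k=Q=\pm g^{-a\ell/2}$ for $k\ge\ell$. Both lie in $\mathcal H(a,b,\theta)$, and they differ only on levels that the method cannot afford. Hence $\mathcal E_p(a,b,\theta)\ge g^{-a\ell}\gtrsim p^{-a}$.

(ii) Put $t_i=\theta_i/(b+\theta_i)$, $c_1=(t_2-t_1)/(2\ln g)$, and
$$v_*=\frac{2C_\omega C}{c_1}\,\frac p{\ln p}.$$
For large $p$, the interval $[t_1\log_gv_*,\,t_2\log_gv_*]$ contains at least $c_1\ln p$ positive integers. One of them, say $\ell$, satisfies
$$B_\ell\le\frac{C_\omega Cp}{c_1\ln p}=\frac{v_*}2 .$$
Choose $\theta\in[\theta_1,\theta_2]$ with $\theta/(b+\theta)=\ell/\log_gv_*$. For this $\theta$ we have $v=v_*$, and $B_\ell$ does not depend on $\theta$. Thus (14) applies. The claim follows because $c_0$ is uniform in $\theta$ and $1<r(b,\theta)<b$.

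(iii) Construct $(G_k)$ with the parameters $(b_1,\theta_1)$ and the smallest $\ell$ for which $v\ge2C_\omega Cp$. Consider the two hierarchies
$$Q_k^{\rm I}=G_\ell,\qquad Q_k^{\rm II}=G_\ell-G_k,\qquad k\in\mathbb N .$$
The first has limit $G_\ell$, and its only nonzero increment is $G_\ell$ at level one. For large $p$ we have $\|G_\ell\|^2\le g^{-b_1\ell}\le g^{-b_2}$, so it lies in $\mathcal H(a,b_2,\theta_1)$.

The second has limit zero, and all its models have mean zero. Its increments for $k\ge2$ are those of $(-G_k)$, and $\|Q_1^{\rm II}\|\le\|G_\ell\|+\|G_1\|\le g^{-b_1/2}$. So it lies in $\mathcal H(a,b_1,\theta_2)$.

The sets $X_k$ are independent of $\xi$. By (13), the probability that some $G_k$ is nonzero at a point of $X_k$ is at most
$$\sum_kCpg^{-k}q_k\le\frac{C_\omega Cp}{v}\le\frac12 .$$
On the complementary event, the method returns the same value for both hierarchies. Their targets are $\mu$ and $0$, so the squared errors sum to at least $\mu^2/2$. Therefore the sum in (iii) is at least $\mu^2/4\gtrsim p^{-r(b_1,\theta_1)}$. ∎

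## 5 Conclusions

For hierarchies with $\beta>\gamma$ and $2\alpha>\gamma$ and a known input distribution, the evaluation costs of multifidelity estimation can be made $o(\epsilon^{-1})$ without knowing correlations or error rates. If the exact model has an algebraic approximation rate in the chosen spaces, the same estimator gains a power of $\epsilon$, however irregular its discretizations are. For polynomial spaces on a cube, the exponent is optimal, and one logarithm in the costs is the price of not knowing the approximation rate when the bias does not dominate. The lower bounds concern hierarchies whose errors are controlled only in mean and variance. If the differences between models also decay in smoothness norms, methods such as [9,12,22] can be faster.
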